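\documentclass{article}

\usepackage{microtype}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Un}{\mathsf{U}}
\newcommand{\Co}{\mathsf{C}}
\newcommand{\F}{\mathbb{F}}

\title{The Price of a Step in Dynamic Interactive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study interactive learning of a target that takes $B$ steps along the edges of an unweighted feedback graph on $n$ vertices. Querying weighted medians finds such a target quickly, but may cost $\log n$ mistakes per step. Following the feedback costs one mistake per step, but may need about $n$ rounds to reach the target. We ask whether one learner can have both advantages, and show that none can. For $B\ge\log^2 n$, there are graphs on which every learner makes $\Omega(B\log n/\log^3 B)$ mistakes, even without noise. We also give an efficient randomized learner that makes $O(B+B\log n/\log B)$ mistakes on every graph, and extend it to noisy feedback. Hence, if the additive cost must be polylogarithmic, the optimal price of a step is $\log n/(\log\log n)^{\Theta(1)}$. A constant price is possible with additive cost $n^{\varepsilon}$ and requires additive cost $2^{\Omega(\log^{1/3}n)}$.
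\end{abstract}

\section{Introduction}

A recommender system learns from small corrections: a user swaps two items in a list, or moves one item to another cluster. The user's preferences often change by the same small edits. It is natural to hope that a system can learn these preferences quickly and then spend only a few interactions on each change.

Building on the query model of \citet{Angluin88} and on binary search in graphs \citep{EKS16}, \citet{EK17} represented the candidate concepts as vertices of a feedback graph, in which a correction is an edge on a shortest path to the target. \citet{EKMS20} allowed the target to drift along a second graph, the transition graph, and charged each move the logarithm of that graph's maximum degree $\Delta$. \citet{GMR22} unified several models of movement. Among their examples are a target that moves along the feedback graph itself and a target that moves up to distance $m$ in it. They also analyzed a learner that simply follows the feedback, which does well when the diameter is small.

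These two parts of their work lead to our question. If the target moves along the edges of an unweighted feedback graph, then following correct feedback repairs each move with a single mistake, whatever the degree. The diameter is paid only once, to reach the target. Binary search reaches a stationary target in $\log n$ queries. Can the two methods be combined into a learner with $O(B+\log n)$ mistakes against $B$ moves, or at least $O(B+\operatorname{polylog}n)$? The known lower bounds of order $B\log\Delta$ \citep{EKMS20,GMR22} do not decide this, since they are free to choose the two graphs separately.

We show that the answer is no, but that one can still do better than both methods. The optimal number $M(n,B)$ of mistakes without noise satisfies
\begin{equation}\label{eq:main}
\Omega\Big(B+\frac{B\log n}{\log^3 B}\Big)\;\le\; M(n,B)\;\le\; O\Big(B+\frac{B\log n}{\log B}\Big)
\qquad\text{for all } B\ge\log^2 n .
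\end{equation}
To our knowledge, the best previous bounds were the trivial $\Omega(B+\log n)$ and $O(\min\{B\log n,\;n+B\})$. Section~\ref{s:upper} proves the upper bound, with noise, and Section~\ref{s:lower} proves the lower bound.

The same feedback has been studied with other goals. For a stationary target, \citet{DTUW19} treat erroneous answers, and \citet{DMS19} and \citet{DLU20} study approximate medians. \citet{AM22} follow the feedback to track many moving labels on a tree, and bound the error in the steady state. \citet{JK26} ask how many simultaneous queries suffice to eventually locate a target that may move in every round.

\section{Preliminaries}

\subsection{Model}

Throughout, $G=(V,E)$ is a connected, undirected, unweighted feedback graph with at most $n$ vertices, where $n\ge4$, and $d$ is its distance function. We write $\log$ for the base-$2$ logarithm and $H$ for the binary entropy.

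In round $r=1,\dots,R$ the target is at a vertex $t_r$. The learner queries a vertex $q_r$, and makes a mistake if $q_r\ne t_r$. It then receives feedback $z_r$, which is $q_r$ or a neighbor of $q_r$. The feedback is \emph{correct} if $z_r=q_r=t_r$ or $d(z_r,t_r)=d(q_r,t_r)-1$. Each round is noisy with probability $p<1/2$, independently of the past. An adversary who knows the past chooses the feedback, which must be correct unless the round is noisy. We put $\gamma=1-2p$ and recall that $1-H(p)=\Theta(\gamma^2)$.

\begin{definition}[$m$-Neighborhood model \citep{GMR22}]
The target changes in at most $B$ rounds, where $B\ge1$, and $d(t_r,t_{r+1})\le m$ for every $r$. The case $m=1$ is the Drifting Target model with transition graph $G$.
\end{definition}

The learner knows $G,R,B,m,p$ and may be randomized. The sequence $t_1,\dots,t_R$ is arbitrary but fixed before learning starts. For $p=0$ and $m=1$, consider the expected number of mistakes of the best learner against the worst sequence and adversary. We define $M(n,B)$ as the supremum of this quantity over $G$ and $R$.

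\subsection{Previous bounds}

Querying the weighted median of a likelihood function gives the following guarantee, in which $\Delta$ is the maximum degree of $G$.

\begin{theorem}[\citet{EKMS20,GMR22}]\label{t:old}
In the $m$-Neighborhood model, some deterministic learner has expected number of mistakes at most
\[
\frac{1}{1-H(p)}\cdot\big(\log n+mB\log\Delta+R\cdot H(B/R)\big).
\]
\end{theorem}

The Follow the Feedback procedure of \citet{GMR22} instead sets $q_{r+1}=z_r$. Let $\xi_r=1$ if round $r$ is noisy and $\xi_r=-1$ otherwise. In every round,
\begin{equation}\label{eq:step}
d(z_r,t_r)\le\max\{d(q_r,t_r)+\xi_r,\;0\}.
\end{equation}
For $p=0$ and $m=1$, this procedure therefore makes at most $\operatorname{diam}(G)+B$ mistakes.

\section{Following the feedback from a median}\label{s:upper}

Our first result depends on neither the degree nor the diameter. A parameter $A$ trades the additive cost against the price of a step.

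\begin{theorem}\label{t:upper}
For every $A\ge2$, there is a randomized learner for the $m$-Neighborhood model that uses polynomial time per round and makes
\[
O\left(\frac{1}{1-H(p)}\cdot\Big(mB+\frac{mB\log n}{\log A}+B\log\Big(1+\frac{pR}{B}\Big)\Big)+\frac{A\log^2 n\,\log\log n}{\gamma^5}\right)
\]
mistakes in expectation.
\end{theorem}

The idea is to search for the place where the target \emph{was} when the search began. Once the target has moved, a single answer may say nothing about that place. A run of Follow the Feedback does say something, provided that it is much longer than the distance the target has traveled. We therefore replace each query of binary search by such a run, and let the runs grow as the search gets older.

\subsection{Locating a slow target}

A \emph{walk of length $k$ from $q$} consists of $k$ rounds of Follow the Feedback with first query $q$. Its \emph{end} is the last feedback received.

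\begin{lemma}\label{l:walk}
Let $q'$ be the end of a walk of length $k$ from $q$. Let $v$ be the target's position in some round no later than the first round of the walk. Suppose that from that round until the walk ends, the target travels a total distance of at most $\gamma k/64$. Outside an event of probability at most $2e^{-\gamma^2k/16}$, which depends only on the $\xi_r$ during the walk, the following hold.
\begin{enumerate}
\item If $d(q,q')\le\gamma k/4$, then $d(q',v)\le\gamma k/16$.
\item If $d(q,q')>\gamma k/4$, then $d(q',v)\le d(q,v)-\gamma k/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Sigma$ be the sum of the $\xi_r$ over the walk, and let $\Sigma^*$ be their largest sum over a suffix of the walk, possibly empty. Iterate \eqref{eq:step}, paying for the target's travel once along the way and once more to return to $v$. This gives
\[
d(q',v)\le\gamma k/32+\max\{d(q,v)+\Sigma,\;\Sigma^*\}.
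\]
By Hoeffding's inequality, $\Pr[\Sigma>-\gamma k/2]\le e^{-\gamma^2k/8}$. By the gambler's ruin formula and $p/(1-p)\le e^{-2\gamma}$, we have $\Pr[\Sigma^*>\gamma k/32]\le e^{-\gamma^2k/16}$. Outside these two events,
\[
d(q',v)\le d(q,v)-15\gamma k/32\qquad\text{or}\qquad d(q',v)\le\gamma k/16 .
\]
If $d(q,q')\le\gamma k/4$, the triangle inequality excludes the first alternative. If $d(q,q')>\gamma k/4$, the first alternative gives the claim directly, and the second gives $d(q,v)>3\gamma k/16\ge d(q',v)+\gamma k/8$.
\end{proof}

The next lemma extends the halving argument of \citet{EKS16} from one edge to a walk.

\begin{lemma}\label{l:median}
Let $q\in V$ minimize $\sum_{v\in S}d(q,v)$, and let $d(q,q')\le k$ with $k\ge1$. Then the set $S'=\{v\in S: d(q',v)\le d(q,v)-\gamma k/8\}$ has size at most $|S|/(1+\gamma/8)$.
\end{lemma}

\begin{proof}
We have $0\le\sum_{v\in S}\big(d(q',v)-d(q,v)\big)\le-|S'|\gamma k/8+(|S|-|S'|)k$.
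\end{proof}

Fix the parameters
\[
N=\Big\lceil\frac{16\ln n}{\gamma}\Big\rceil,\qquad
k_0=\Big\lceil\frac{16\ln(40N)}{\gamma^2}\Big\rceil,\qquad
c=\frac{128}{\gamma}\Big(1+\frac{N}{\ln A}\Big).
\]
Starting from $T_0=0$, let $k_i=k_0+\lceil128\,T_{i-1}/(\gamma c)\rceil$ and $T_i=T_{i-1}+k_i$ for $1\le i\le N$. The number of rounds used by Algorithm~\ref{a:locate} is at most
\begin{equation}\label{eq:T}
T:=T_N\le N(k_0+1)\Big(1+\frac{128}{\gamma c}\Big)^{N}\le N(k_0+1)A=O\big(A\gamma^{-4}\log n\log\log n\big).
\end{equation}

\begin{algorithm}[tb]
\caption{Binary search with growing walks}\label{a:locate}
\begin{algorithmic}
\STATE $S\gets V$
\FOR{$1\le i\le N$}
\STATE $q\gets\arg\min_{u\in V}\sum_{v\in S}d(u,v)$ \COMMENT{A median of the candidates}
\STATE $q'\gets$ the end of a walk of length $k_i$ from $q$
\STATE \textbf{if} $d(q,q')\le\gamma k_i/4$ \textbf{then return} $q'$ \COMMENT{The walk has stalled}
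\STATE $S\gets\{v\in S: d(q',v)\le d(q,v)-\gamma k_i/8\}$
\ENDFOR
\STATE \textbf{return} an arbitrary vertex
\end{algorithmic}
\end{algorithm}

For the analysis, let the process continue past round $R$ with a stationary target. Call round $s$ \emph{calm} if $\sum_{r=s}^{s+\ell-1}d(t_r,t_{r+1})\le\ell/c$ for every $\ell\ge1$.

\begin{lemma}\label{l:locate}
Suppose Algorithm~\ref{a:locate} starts in a calm round $s$. Then it returns a vertex within distance $T$ of $t_s$, outside an event of probability at most $1/20$ that depends only on $\xi_s,\dots,\xi_{s+T-1}$.
\end{lemma}

\begin{proof}
By the end of walk $i$, the target has traveled at most $T_{i-1}/c+k_i/c\le\gamma k_i/64$ since round $s$. So Lemma~\ref{l:walk} applies to every walk with $v=t_s$. The exceptional events for the $N$ scheduled walks have total probability at most $2Ne^{-\gamma^2k_0/16}\le1/20$. Outside them, a return from within the loop is within distance $T$ of $t_s$, and every other iteration keeps $t_s$ in $S$. The loop cannot finish without returning, since Lemma~\ref{l:median} would then give $|S|\le n(1+\gamma/8)^{-N}<1$.
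\end{proof}

Few rounds fail to be calm, by the usual proof of the one-sided maximal inequality.

\begin{lemma}\label{l:calm}
At most $cmB$ rounds are not calm.
\end{lemma}

\begin{proof}
Take the first round that is not calm, together with an interval that starts there and witnesses this. Repeat with the first such round after the interval. The resulting intervals are disjoint and cover all rounds that are not calm. Each is shorter than $c$ times the distance traveled in it.
\end{proof}

\subsection{Staying with the target}

Under noise, Follow the Feedback keeps leaving a target that it has found. We prevent this with the pendant paths of \citet{FRPU94}. Let $\beta=p/(1-p)$, and let $L\ge0$ be the least integer with $Rp\beta^L\le B$, where $0^0=1$. Then $L=O(1+\gamma^{-1}\log(1+pR/B))$.

The \emph{tracker} keeps a vertex $q$, which it queries, and a counter $u\in\{0,\dots,L\}$, initially $0$. If the feedback is $q$, it sets $u\gets\min\{u+1,L\}$. Otherwise it decrements $u$ if $u>0$, and moves $q$ to the feedback if $u=0$.

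\begin{lemma}\label{l:track}
Started at distance $d_0$ from the target, the tracker makes at most $\gamma^{-1}(d_0+L+(m+2L+1)B)$ mistakes in expectation.
\end{lemma}

\begin{proof}
Attach a path of length $L$ to each vertex of $G$, and view $(q,u)$ as the point at depth $u$ on the path at $q$. Let $\phi$ be its distance to the far end of the path at the target. Initially $\phi=d_0+L$, and a query is a mistake exactly when $\phi>L$. Round $r$ changes $\phi$ to at most $\max\{\phi+\xi_r,0\}$, and a move of the target adds at most $m+2L$.

Define $g(0)=0$ and $g(i)-g(i-1)=\beta^{\max\{L+1-i,0\}}$. This function is nondecreasing and $1$-Lipschitz. Given $\phi$, the expectation of $g(\max\{\phi+\xi_r,0\})-g(\phi)$ is $-\gamma$ if $\phi>L$, is $0$ if $1\le\phi\le L$, and is $p\beta^L$ if $\phi=0$. Summing over the rounds and using $g\ge0$, we find that $\gamma$ times the expected number of mistakes is at most $d_0+L+(m+2L)B+Rp\beta^L$.
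\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Let $J=\lceil4\ln n\rceil$ and $W=\lceil20cmB/J\rceil$. The learner begins with $J$ consecutive windows of $W+T$ rounds each. In every window it runs Algorithm~\ref{a:locate} once, starting in a round chosen uniformly among the first $W$, and it queries arbitrarily in the unused rounds. It then finds a ball of least radius that contains more than half of the $J$ outputs, and runs the tracker from the center of this ball.

Say that a window fails if its starting round is not calm or the exceptional event of Lemma~\ref{l:locate} occurs. Since the target sequence is fixed, windows fail independently. By Lemma~\ref{l:calm}, the expected number of failures is at most $cmB/W+J/20\le J/10$. By Hoeffding's inequality, fewer than half of the windows fail with probability at least $1-e^{-0.32J}\ge1-1/n$.

In that case more than half of the outputs lie within $T+mB$ of $t_1$. The chosen ball has radius at most $T+mB$ and contains one of these outputs, so the tracker starts with $d_0\le2T+3mB$. Since $d_0\le n$ always holds, $\mathbb{E}[d_0]\le2T+3mB+1$.

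The windows cost at most $20cmB+J(T+1)$ mistakes. Adding the bound of Lemma~\ref{l:track} gives $O(cmB+\gamma^{-1}LB+(J+\gamma^{-1})T)$. The theorem follows from \eqref{eq:T} and the values of $c$ and $L$.
\end{proof}

\begin{corollary}\label{c:upper}
Fix $p<1/2$ and let $m=1$. For $B\ge\log^2n$, there is a learner with
\[
O\Big(B+\frac{B\log n}{\log B}+B\log\Big(1+\frac{pR}{B}\Big)\Big)
\]
expected mistakes. For each fixed $\varepsilon>0$ and all $B$, there is one with $O(n^{\varepsilon}+B+B\log(1+pR/B))$.
\end{corollary}

\begin{proof}
Take $A=2B^{1/4}$ and $A=2n^{\varepsilon/2}$, respectively, in Theorem~\ref{t:upper}.
\end{proof}

For $B\le R$ we have $B\log(1+pR/B)\le B+R\cdot H(B/R)$, so the dependence on $R$ is of no larger order than in Theorem~\ref{t:old}. Setting $p=0$ gives the upper bound in \eqref{eq:main}.

\section{Mistake lower bound}\label{s:lower}

We now show that a very slow target can stay hidden for a long time. The adversary will only give correct feedback, so the result holds for every $p$.

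\begin{theorem}\label{t:lower}
There is a constant $C\ge1$ with the following property. For all integers $c,h\ge1$, there are a graph with at most $2^{Cch^3}$ vertices, a random target that moves along one edge after every $c$-th round, and an adversary giving correct feedback, such that every learner makes a mistake in each of the first $2^h$ rounds with probability at least $1/2$.
\end{theorem}

The target will carry a word of length $D=2^h$, and a shortest path to it will spell this word from left to right. A tree of all prefixes would force the learner to read one symbol per round, but would have exponentially many vertices in $D$. To obtain a small graph we use words that have short descriptions, and let the target replace each part of the description before the learner has read enough to decode it. Symbols that are quick to read must then be cheap to replace. The main task is to arrange this without creating shortest paths that give later symbols away.

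\subsection{The feedback graph}

The \emph{level} $\nu(i)$ of a position $i\in[D]=\{1,\dots,D\}$ is the largest $j$ such that $2^j$ divides $i$. Let $\F$ be a field of prime order $Q$, where $8D^2\le Q\le16D^2$. Let $\mathcal P$ be the set of polynomials over $\F$ of degree at most $K=32ch$. A tuple $(P_0,\dots,P_{h-1},\sigma)\in\mathcal P^h\times\F$ spells the \emph{word} $x:[D]\to\F$ given by
\[
x(i)=P_{\nu(i)}(i)\quad\text{for }i<D,\qquad x(D)=\sigma .
\]

\begin{definition}[State]
A set $\{i_1<\dots<i_k\}\subseteq[D]$, possibly empty, is \emph{admissible} if its gaps $i_1,\,i_2-i_1,\,\dots,\,i_k-i_{k-1}$ are powers of two and are nonincreasing. A \emph{state} $a$ is the restriction of a word to an admissible set. Its \emph{depth} $\theta(a)$ is its last position, or $0$ if it is empty. It \emph{agrees} with a word $x$ if it is a restriction of $x$.
\end{definition}

We use two operations on states. The \emph{undo} $\Un a$ of a nonempty state deletes its last position. For $1\le j\le h$, the \emph{coarsening} $\Co_ja$ keeps only the positions divisible by $2^j$. For example, if $a$ has positions $\{4,8,10,11\}$, then $\Un a$ has $\{4,8,10\}$ and $\Co_3a$ has $\{8\}$.

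Clearly $\Un a$ is a state. To see that $\Co_ja$ is one, note that both ends of a gap are multiples of its length. Thus gaps of length at least $2^j$ survive, and no shorter gap jumps over a multiple of $2^j$, so all remaining gaps of $\Co_ja$ equal $2^j$. The same reasoning shows that
\begin{equation}\label{eq:spine}
2^j\lfloor\theta(a)/2^j\rfloor\ \text{ is either $0$ or a position of $a$, for every } j\ge0 .
\end{equation}
In particular, $\Co_j$ lowers the depth by less than $2^j$.

Put $\lambda_j=2^{j+2}$. To \emph{link} two vertices with length $\ell$ means to join them by a new path of $\ell$ edges. We build $G$ in three steps.

\begin{enumerate}
\item The graph $\Gamma$ consists of all states and the following links. Each nonempty state $a$ is linked to $\Un a$ with length $\theta(a)-\theta(\Un a)$. Whenever $\Co_ja\ne a$, the state $a$ is linked to $\Co_ja$ with length $\lambda_j-(\theta(a)-\theta(\Co_ja))$.

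\item For $0\le j<h$, take the complete bipartite graph between two copies of $\mathcal P$, and call its vertices \emph{nodes}. Subdivide each edge into a path of length $\lambda_{j+1}$ to obtain $Y_j$. For each $\sigma\in\F$, add a separate copy $Y^\sigma$ of the Cartesian product $Y_0\mathbin{\square}\cdots\mathbin{\square}Y_{h-1}$. We write $d_Y$ for the distance within a copy, which is the sum of the distances in the coordinates.

\item A \emph{corner} is a vertex of some $Y^\sigma$ whose coordinates are all nodes. Together with $\sigma$, these nodes spell a word. Link each corner, with length $\lambda_h$, to every state of depth $D$ that agrees with its word.
\end{enumerate}

The graph is connected. We have $|\mathcal P|=Q^{K+1}=2^{O(ch^2)}$. An admissible set is determined by its number of gaps of each length, so there are at most $(D+1)^{h+1}$ of them. Hence the states and the vertices of the copies $Y^\sigma$ number $2^{O(ch^3)}$. Any two are joined by at most $h+1$ links, each of length at most $4D$, so $|V|=2^{O(ch^3)}$.

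\subsection{Shortest paths}

Give the operation $a\mapsto\Un a$ the \emph{toll} $2(\theta(a)-\theta(\Un a))$, and give $a\mapsto\Co_ja$ the toll $\lambda_j$. In both cases the toll is the length of the link plus the depth lost. For a word $x$, let $\tau_x(a)$ be the least total toll of a sequence of operations that takes $a$ to a state agreeing with $x$. Define
\[
f_x(a)=D-\theta(a)+\tau_x(a).
\]
A state $b$ of depth less than $D$ that agrees with $x$ is adjacent to its \emph{extension} by the symbol $x(\theta(b)+1)$ at position $\theta(b)+1$. So $f_x(a)$ is the length of the route that follows a cheapest sequence of operations and then extends up to depth $D$. The next lemma, proved in Appendix~\ref{s:app}, says that no other route in $\Gamma$ is shorter.

\begin{lemma}\label{l:gamma}
The distance in $\Gamma$ from a state $a$ to the set of states of depth $D$ that agree with $x$ equals $f_x(a)$.
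\end{lemma}

For a corner $u$ with word $x$, write $f_u=f_x$. The \emph{corners of} a vertex $y\in Y^\sigma$ are obtained by moving each coordinate that is not a node to one of the two ends of its subdivided edge.

\begin{lemma}\label{l:dist}
Let $y\in Y^\sigma$. For every state $a$,
\begin{equation}\label{eq:d1}
d(a,y)=\lambda_h+\min\{f_u(a)+d_Y(u,y):\ u\text{ a corner of }y\}.
\end{equation}
For every $y'\in Y^{\sigma'}$ with $\sigma'\ne\sigma$,
\begin{equation}\label{eq:d2}
d(y',y)=\lambda_h+\min\{d_Y(y',u)+d(a,y)\},
\end{equation}
where $u$ ranges over the corners of $y'$, and $a$ over the states of depth $D$ that agree with the word of $u$.
\end{lemma}

\begin{proof}
A path that leaves $\Gamma$ and next returns to it spends at least $2\lambda_h$ steps between two states of depth $D$ with the same last symbol. These states have the same image under $\Co_h$, so they are within distance $2\lambda_h$ in $\Gamma$. Hence some shortest path from $a$ to $y$ leaves $\Gamma$ only once. By Lemma~\ref{l:gamma}, formula \eqref{eq:d1} holds with $u$ ranging over all corners in $Y^\sigma$. By considering the first state on a path from $y'$ to $y$, formula \eqref{eq:d2} holds with $u$ ranging over all corners in $Y^{\sigma'}$.

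It remains to restrict the range of $u$. If $u$ is not a corner of $y$, then some corner $u'$ of $y$ lies on a shortest path from $u$ to $y$ in $Y^\sigma$. Let $j$ be the largest coordinate in which $u$ and $u'$ differ. Then $d_Y(u,u')\ge\lambda_{j+1}$, and their words coincide on the multiples of $2^{j+1}$. Appending $\Co_{j+1}$ to a cheapest sequence gives $f_{u'}(a)\le f_u(a)+\lambda_{j+1}$, so $u'$ is at least as good as $u$ in \eqref{eq:d1}. In \eqref{eq:d2}, choose a corner $u'$ of $y'$ and an index $j$ in the same way, and replace the pair $(u,a)$ by $(u',\Co_{j+1}a)$. The first term falls by at least $\lambda_{j+1}$, and the second grows by at most $\lambda_{j+1}$.
\end{proof}

\subsection{The target and the adversary}

Choose $\sigma\in\F$ and polynomials $P_{j,e}\in\mathcal P$, for $0\le j<h$ and $e\ge0$, independently and uniformly. The target stays in $Y^\sigma$. Its coordinate $j$ starts at the node $P_{j,0}$ and walks along subdivided edges through $P_{j,1},P_{j,2},\dots$, taking these nodes alternately from the two sides of $Y_j$. After every $c$-th round one coordinate advances by one edge, and the coordinates take turns cyclically.

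Let $s_j(r)$ be the number of steps that coordinate $j$ has taken before round $r$. This number is not random. Call $P_{j,e}$ \emph{live} in round $r$ if $|s_j(r)-e\lambda_{j+1}|<\lambda_{j+1}$. One or two polynomials of each level are live at any time. Each $P_{j,e}$ is live during an interval of at most
\[
\ell_j:=2\lambda_{j+1}\cdot ch=2^{j+4}ch
\]
rounds. The corners of $t_r$ correspond to the choices of one live index $e_j$ for each level $j$, and such a corner has $d_Y$-distance $\sum_j|s_j(r)-e_j\lambda_{j+1}|$ from $t_r$.

For $i<D$, the \emph{secret} $(i,e)$ has position $i$ and value $P_{\nu(i),e}(i)$, and it is live when this polynomial is. The \emph{final secret} $(D,0)$ has position $D$ and value $\sigma$, and it is always live.

Each vertex has a \emph{label}, which is a set of pairs in $[D]\times\F$. The label of a state $a$ consists of its pairs $(i,a(i))$. The label of a vertex of a copy $Y^{\sigma'}$ consists of all pairs $(i,x(i))$ with $x$ the word of one of its corners. The label of an interior vertex of a link is the union of the labels of the two ends. Every label has at most two symbols at each position.

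A \emph{guess} of a vertex $v$ in round $r$ consists of a pair $(i,\alpha)$ in its label and a live secret $(i,e)$. It is \emph{right} if this secret has value $\alpha$. A vertex has at most $4D$ guesses in each round.

\begin{lemma}\label{l:rule}
There is a fixed rule whose input is a round $r$, a vertex $v$, and a set $\Pi$ of guesses of $v$, none at position $D$, and which does one of two things.
\begin{enumerate}
\item It names a neighbor of $v$ as the feedback.
\item It names a live secret $(i,e)$ to be \emph{disclosed}. In this case $v$ is a state of depth $i-1$, the set $\Pi$ contains a guess at every position of $v$, and the feedback is $v$ extended by the value of $(i,e)$.
\end{enumerate}
If all guesses in $\Pi$ are right, the feedback is a neighbor of $v$. If $\Pi$ is exactly the set of right guesses, then $v\ne t_r$ and the feedback is correct.
\end{lemma}

\begin{proof}
The rule computes as if $\Pi$ were exactly the set of right guesses, and breaks ties in a fixed order on vertices, operations and indices. Under this assumption the label of $v$ does not contain $(D,\sigma)$, so $v$ lies neither in $Y^\sigma$ nor in the interior of a link attached to it.

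The value $f_u(a)$, and a cheapest sequence of operations, depend only on the positions of $a$ and on which of them disagree with the word of $u$. So if the label of a state $a$ is contained in that of $v$, every term of \eqref{eq:d1} with $y=t_r$ can be computed from $r,v,\Pi$. The same then holds for every term of \eqref{eq:d2} when the label of $y'$ is contained in that of $v$.

If $v$ is interior to a link, the rule computes the distances from both ends to $t_r$ and steps along the shorter route. If $v$ lies in a copy $Y^{\sigma'}$, it takes the first step of a path attaining \eqref{eq:d2}. If $v$ is a state, it picks live indices whose corner $u$ attains \eqref{eq:d1}. If $v$ disagrees with the word of $u$, the rule steps into the first link of a cheapest sequence. Otherwise $\theta(v)<D$, and the rule discloses the secret that gives the symbol of $u$ at position $\theta(v)+1$. When all guesses in $\Pi$ are right, $v$ really agrees with this word, so the extension is a state. Correctness follows in each case from Lemma~\ref{l:dist}.
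\end{proof}

In the \emph{real game}, the adversary applies the rule to the set of all right guesses of the query. If there is a right guess at position $D$, it gives any correct feedback instead. For the analysis we also use an \emph{ideal game}, in which $\Pi$ contains only those right guesses whose secrets were disclosed in earlier rounds. The ideal game stops when the final secret is disclosed.

\subsection{Counting disclosures}

To disclose a secret of level $j$, the learner must present a live secret from each lower level. A similar recursive dependence underlies the proofs of sequential work of \citet{CP18}. Here it also limits how much of a polynomial can be read while it is live.

\begin{lemma}\label{l:count}
In the ideal game, the final secret is not disclosed before round $D$, and at most $K$ distinct secrets of each polynomial $P_{j,e}$ are disclosed.
\end{lemma}

\begin{proof}
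The \emph{block} of a position $i$ of level $j$ is $\{i-2^j+1,\dots,i\}$. We claim that if a secret at position $i$ is disclosed in round $r$, then every position of its block has a secret disclosed in one of the rounds from $r-(\ell_0+\dots+\ell_{j-1})$ to $r$.

We use induction on $j$, the case $j=0$ being trivial. The query in round $r$ is a state of depth $i-1$. By \eqref{eq:spine}, it contains the position $i-2^k$ for each $k<j$, and this position has level $k$. By Lemma~\ref{l:rule} and the definition of the ideal game, a secret at this position is live in round $r$ and was disclosed earlier. It was live then too, so its disclosure was at most $\ell_k$ rounds ago. The blocks of these $j$ positions partition the block of $i$ with $i$ removed. Applying the induction hypothesis to each of them proves the claim.

Each round discloses at most one secret, and the block of $D$ is $[D]$. This proves the first assertion. For the second, distinct secrets of $P_{j,e}$ have disjoint blocks of size $2^j$. By the claim, all the disclosures that these blocks require occur while $P_{j,e}$ is live, or in the preceding $\ell_0+\dots+\ell_{j-1}<\ell_j$ rounds. So there are at most $2\ell_j/2^j=K$ such blocks.
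\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Fix the learner's random choices, and consider a round $r\le D$ of the ideal game. The values disclosed so far determine the next query, the next set $\Pi$, and which secret is disclosed next, if any. Conditioning on the first $r-1$ rounds therefore amounts to fixing the values of the secrets disclosed in them. By Lemma~\ref{l:count}, these exclude $\sigma$ and include at most $K$ values of each polynomial. The values of a uniform polynomial in $\mathcal P$ at any $K+1$ distinct points are independent and uniform. Hence each undisclosed secret is still uniform in $\F$.

The query in round $r$ thus makes a right guess about an undisclosed secret with probability at most $4D/Q$. The probability that this happens in any of the first $D$ rounds is at most $4D^2/Q\le1/2$. If it never happens, then in each of these rounds $\Pi$ is exactly the set of right guesses. The real and ideal games then coincide, and by Lemma~\ref{l:rule} every query is a mistake.
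\end{proof}

\begin{corollary}\label{c:lower}
Let $B\ge\log n$ and $R\ge B\log n$. For every $p<1/2$, there is a graph with at most $n$ vertices on which every learner has worst-case expected number of mistakes $\Omega(B+B\log n/\log^3B)$, already for $m=1$.
\end{corollary}

\begin{proof}
On a single edge, a target placed at random in each of $B$ rounds causes $B/2$ expected mistakes. This suffices if $c:=\lfloor\log n/(C(2\log B)^3)\rfloor$ is zero. Otherwise let $h=\lfloor\log(cB)\rfloor$. Since $c\le\log n\le B$, we have $1\le h\le2\log B$, so the graph of Theorem~\ref{t:lower} has at most $n$ vertices. Stop the target after $2^h\le cB\le R$ rounds. It has moved at most $B$ times, and the expected number of mistakes is at least $2^h/2\ge cB/4$. By averaging, some fixed target sequence causes at least this many.
\end{proof}

\subsection{The price of a step}

Corollaries~\ref{c:upper} and~\ref{c:lower} prove \eqref{eq:main}. To answer our opening question, let $\pi(n,A)$ be the least $\pi$ such that $M(n,B)\le A+\pi B$ for every $B\ge1$.

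\begin{corollary}\label{c:price}
For all sufficiently large $n$ and all $A\ge\log^3n$,
\[
\Omega\Big(1+\frac{\log n}{\log^3A}\Big)\le\pi(n,A)\le O\Big(1+\frac{\log n}{\log A}\Big).
\]
\end{corollary}

\begin{proof}
For the upper bound, apply Theorem~\ref{t:upper} with parameter $A^{1/4}$. Its additive term is then at most $A$ for large $n$. For the lower bound, Corollary~\ref{c:lower} with $B=\lceil A\rceil$ gives $\pi+1=\Omega(\log n/\log^3A)$. Also $\pi\ge1/2$, because $M(n,B)\ge B/2$ for all $B$.
\end{proof}

With a polylogarithmic additive cost, the worst-case price $\log n$ of weighted medians is therefore not optimal, but it can be improved only by a power of $\log\log n$. A constant price is possible with $A=n^{\varepsilon}$ and impossible with $A=2^{o(\log^{1/3}n)}$.

Two questions remain open. We have not determined the power of $\log B$ in \eqref{eq:main}, which our bounds place between $1$ and $3$. Also, Theorem~\ref{t:upper} uses randomness to avoid bursts of movement, and we do not know whether a deterministic learner can match it.

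\begin{thebibliography}{99}

\bibitem[Acharya and Mount(2022)]{AM22}
A.~Acharya and D.~M. Mount.
\newblock Optimally tracking labels on an evolving tree.
\newblock arXiv:2203.16264, 2022.

\bibitem[Angluin(1988)]{Angluin88}
D.~Angluin.
\newblock Queries and concept learning.
\newblock \emph{Machine Learning}, 2(4):319--342, 1988.

\bibitem[Cohen and Pietrzak(2018)]{CP18}
B.~Cohen and K.~Pietrzak.
\newblock Simple proofs of sequential work.
\newblock In \emph{EUROCRYPT}, 2018.

\bibitem[Deligkas et~al.(2019)]{DMS19}
A.~Deligkas, G.~B. Mertzios, and P.~G. Spirakis.
\newblock Binary search in graphs revisited.
\newblock \emph{Algorithmica}, 81, 2019. arXiv:1702.08899.

\bibitem[Dereniowski et~al.(2019)]{DTUW19}
D.~Dereniowski, S.~Tiegel, P.~Uzna\'nski, and D.~Wolleb-Graf.
\newblock A framework for searching in graphs in the presence of errors.
\newblock In \emph{SOSA}, 2019. arXiv:1804.02075.

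\bibitem[Dereniowski et~al.(2020)]{DLU20}
D.~Dereniowski, A.~{\L}ukasiewicz, and P.~Uzna\'nski.
\newblock An efficient noisy binary search in graphs via median approximation.
\newblock arXiv:2005.00144, 2020.

\bibitem[Emamjomeh-Zadeh and Kempe(2017)]{EK17}
E.~Emamjomeh-Zadeh and D.~Kempe.
\newblock A general framework for robust interactive learning.
\newblock In \emph{NeurIPS}, 2017.

\bibitem[Emamjomeh-Zadeh et~al.(2016)]{EKS16}
E.~Emamjomeh-Zadeh, D.~Kempe, and V.~Singhal.
\newblock Deterministic and probabilistic binary search in graphs.
\newblock In \emph{STOC}, 2016. arXiv:1503.00805.

\bibitem[Emamjomeh-Zadeh et~al.(2020)]{EKMS20}
E.~Emamjomeh-Zadeh, D.~Kempe, M.~Mahdian, and R.~E. Schapire.
\newblock Interactive learning of a dynamic structure.
\newblock In \emph{ALT}, PMLR 117:277--296, 2020.

\bibitem[Feige et~al.(1994)]{FRPU94}
U.~Feige, P.~Raghavan, D.~Peleg, and E.~Upfal.
\newblock Computing with noisy information.
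\newblock \emph{SIAM Journal on Computing}, 23(5):1001--1018, 1994.

\bibitem[Gao et~al.(2022)]{GMR22}
X.~Gao, T.~Maranzatto, and L.~Reyzin.
\newblock A unified analysis of dynamic interactive learning.
\newblock arXiv:2204.07071, 2022.

\bibitem[Jones and Kinnersley(2026)]{JK26}
J.~Jones and W.~B. Kinnersley.
\newblock The directional localization game on graphs.
\newblock arXiv:2609.01745, 2026.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{l:gamma}}\label{s:app}

\begin{proof}
Fix $x$, and write $\tau=\tau_x$ and $f=f_x$. We have already exhibited a route of length $f(a)$, and $f$ vanishes on the states of depth $D$ that agree with $x$. It therefore suffices to show that the values of $f$ at the two ends of a link of $\Gamma$ differ by at most its length.

Both operations are restrictions, so
\begin{equation}\label{eq:commute}
\Co_j\Co_k=\Co_{\max\{j,k\}},\qquad
\Co_j\Un a=\begin{cases}\Un\Co_ja&\text{if $2^j$ divides $\theta(a)$,}\\ \Co_ja&\text{otherwise.}\end{cases}
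\end{equation}

\emph{Claim 1: $\tau(\Un a)\le\tau(a)$ for every nonempty state $a$.}
We use induction on the number of positions of $a$. If $a$ agrees with $x$, both sides are zero. If a cheapest sequence for $a$ begins with $\Un$, the claim is immediate. Otherwise it begins with some $\Co_j$ for which $\Co_ja\ne a$, and $\tau(a)=\lambda_j+\tau(\Co_ja)$. By \eqref{eq:commute} and the induction hypothesis, $\tau(\Co_j\Un a)\le\tau(\Co_ja)$. Hence $\tau(\Un a)\le\lambda_j+\tau(\Co_j\Un a)\le\tau(a)$.

\emph{Claim 2: $\tau(\Co_ja)\le\tau(a)+2^{j+1}$ for every state $a$.}
Take a cheapest sequence for $a$. Let $b$ be the state just before its first operation $\Co_k$ with $k\ge j$, or its last state if there is no such operation. Every toll is at least twice the depth lost, so the part from $a$ to $b$ costs at least $2(\theta(a)-\theta(b))$. Apply $\Co_j$ to each state in this part. By \eqref{eq:commute}, each operation becomes an undo or does nothing. Thus $\Co_jb$ is reached from $\Co_ja$ by undos of total toll
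\[
2\big(\theta(\Co_ja)-\theta(\Co_jb)\big)\le2\big(\theta(a)-\theta(b)\big)+2^{j+1}.
\]
If $b$ is the last state, then $\Co_jb$ agrees with $x$. Otherwise $\Co_k\Co_jb=\Co_kb$, and the rest of the sequence can be followed at its original toll. This proves the claim.

Now consider a link of length $\ell$ from $a$ to $a'$, where $a'$ is $\Un a$ or $\Co_ja$, and put $\delta=\theta(a)-\theta(a')$. The toll is $\ell+\delta$, so $\tau(a)\le\tau(a')+\ell+\delta$, which says that $f(a)\le f(a')+\ell$. In the other direction,
\[
f(a')-f(a)=\delta+\tau(a')-\tau(a).
\]
For an undo, Claim 1 bounds this by $\delta=\ell$. For a coarsening, Claim 2 and $\delta<2^j$ bound it by $\delta+2^{j+1}\le2^{j+2}-\delta=\ell$.
\end{proof}

\end{document}
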